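# Local Exact Controllability and Finite-Time Regulation of Counter-Flow Heat Exchangers via the Flow Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two coupled transport equations that model a counter-flow heat exchanger, with known coefficients and constant, distinct inlet temperatures, when the inputs are the flow rates. The problem is bilinear, and the inputs move the characteristics. We prove that a single flow rate steers both temperature profiles exactly between any two compatible states that are close, in $H^2\times H^3$, to a non-critical steady state. Any time larger than the sum of the two residence times suffices. Criticality is an explicit spectral condition which, the other parameters being fixed, holds only on a discrete set of flow rates. With both flow rates, the result holds in $H^2\times H^2$ at every steady state, in any time larger than the longer residence time. Both thresholds are sharp for controls of size proportional to the data. In both cases we obtain a regulator that measures one outlet temperature, keeps the flow rates in an arbitrarily narrow band, and brings every $L^2$ initial profile exactly to the steady state in finite time. Measurement noise leaves an error at most proportional to its size. At a critical steady state, one flow rate cannot even achieve arbitrary exponential rates with a linear bound on the transient.

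## I. Introduction

Counter-flow heat exchangers are operated mainly through valves. Their inlet temperatures are usually imposed by the rest of the plant, whereas the flow rate of one stream, sometimes of both, can be adjusted. It is therefore basic to know how much authority a valve has over the temperature profiles, and how fast it can return them to a reference.

The usual model consists of two transport equations with opposite velocities, coupled by heat exchange. The flow rates are these velocities. They multiply the spatial derivative of the state, and each choice of input produces its own characteristics.

Several lines of work come close to this problem. For additive boundary inputs, the controllability of hyperbolic systems is well developed [2]–[4], and backstepping gives finite-time stabilization [5], also with prescribed time-dependent velocities [6]. Parallel-flow exchangers with additive distributed inputs are studied in [7]. In these works the inputs do not enter the velocities. Exact motion planning with a velocity or a flow rate as input is carried out in [8], [9] using flatness. For the single stream of [9], a change of time makes the velocity constant. No change of time does so for two streams when only one velocity varies. Flow-rate regulation of counter-current exchangers is treated in [10], but asymptotically and for a finite-dimensional model. Finally, building on [11], Belhadjoudja, Maghenem and Witrant [1] design a spectral observer with arbitrary convergence rate at constant flow rates. Their first research perspective is to regulate the profile through the flow rates, and they note that the spectral decomposition is lost when the generator depends on time. To the best of our knowledge, neither exact controllability nor finite-time regulation by flow rates was known for this model.

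In this paper we solve this regulation problem for constant, distinct inlet temperatures and known coefficients. We prove local exact controllability of the bilinear system in sharp time. It holds with two valves at every steady state, and with one valve at the steady states that pass an explicit spectral test. At these steady states we then obtain global finite-time regulation from the sensor used in [1]. For one valve, the test is also necessary for regulation at arbitrary exponential rates with linear bounds.

The main difficulty is that the valve reaches the second stream only through heat exchange, which is smoothing. Even with the hot inlet temperature as input, the system is not exactly controllable in $L^2$ [4, Corollary 4.2]. We show that exact controllability is recovered once the cold profile is measured with one more derivative than the hot one, and that it persists when the characteristics move. The strategy of finding the space in which a bilinear system has an exactly controllable linearization comes from [12], [13]. We also use the compactness produced by crossing characteristics [14] and the compactness–uniqueness argument of [15]. The critical flow rates play the role of Rosier's critical lengths [16].

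Section II presents the model and the control objectives. Section III contains the spectral test, the controllability theorem and the regulator. Section IV gives two closed-form examples, and Section V concludes. Complete proofs are in the Appendix.

*Notations.* Primes denote derivatives in $x$ and dots denote derivatives in $t$. We write $H^k$ for $H^k(0,1)$, or for $H^k$ of a time interval when the function depends on $t$. The space $\mathcal H:=L^2((0,1);\mathbb R^2)$ carries the norm $|z|_{\mathcal H}^2:=\int_0^1(c_2z_1^2+c_1z_2^2)\,dx$, where $c_1,c_2$ are the coefficients of the model. Spaces are complexified in spectral arguments. We set $\ln^+s:=\max\{0,\ln s\}$. The constant $C$ may change from line to line.

## II. Problem Formulation

### A. System Description

For $x\in[0,1]$ and $t\ge0$, the temperatures $T=(T^h,T^c)$ of the hot and cold streams obey

$$
\begin{cases}
\partial_tT^h=-u_1(t)\,\partial_xT^h-c_1(T^h-T^c),\\
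\partial_tT^c=u_2(t)\,\partial_xT^c+c_2(T^h-T^c),
\end{cases}\tag{1}
$$

$$
T^h(0,t)=g^h,\qquad T^c(1,t)=g^c,\qquad T(\cdot,0)=T_o\in\mathcal H.\tag{2}
$$

Here $c_1,c_2>0$ and $g^h\neq g^c$ are known constants. The measurement is

$$
y(t)=T^c(0,t)+n(t),\tag{3}
$$

where $n$ is a noise.

Fix an operating point $\bar u=(\bar u_1,\bar u_2)\in(0,\infty)^2$, and set

$$
\tau_i:=1/\bar u_i,\qquad \tau:=\tau_1+\tau_2,\qquad a:=c_1\tau_1,\qquad b:=c_2\tau_2.
$$

Thus $\tau_1,\tau_2$ are the residence times. The corresponding steady state $\bar T$ and the difference $\Delta:=\bar T^h-\bar T^c$ satisfy

$$
(\bar T^h)'=-a\Delta,\qquad(\bar T^c)'=-b\Delta,\qquad\Delta(x)=\Delta(0)e^{(b-a)x}.\tag{4}
$$

Since $g^h-g^c=\Delta(0)\big(1+b\int_0^1e^{(b-a)x}dx\big)$, the function $\Delta$ does not vanish.

Let $m\in\{1,2\}$ be the number of valves. If $m=2$, both flow rates are inputs. If $m=1$, the input is $u_1$ and $u_2\equiv\bar u_2$. (A single cold valve is symmetric under $x\mapsto1-x$.) We identify $\mathbb R^1$ with $\mathbb R\times\{0\}$. Inputs are *admissible* if they are positive and locally in $H^1$. Each admissible input yields a unique solution along the characteristics; see Appendix B.

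The space for exact controllability is

$$
\mathcal X:=H^2\times H^{4-m}\times\mathbb R^m.
$$

**Definition 1.** A pair $(T,u)$, made of a profile and a value of the flow rates, is *compatible* if $(T-\bar T,u-\bar u)\in\mathcal X$, if $T^h(0)=g^h$ and $T^c(1)=g^c$, if

$$
u_1(T^h)'(0)=-c_1(T^h-T^c)(0),\qquad u_2(T^c)'(1)=-c_2(T^h-T^c)(1),
$$

and if, when $m=1$,

$$
\bar u_2^2(T^c)''(1)=c_2(u_1-\bar u_2)(T^h)'(1)+c_2(c_1-c_2)(T^h-T^c)(1).
$$

We write $d(T,u):=|(T-\bar T,u-\bar u)|_{\mathcal X}$. $\bullet$

These relations say that the inlet temperatures stay constant. Lemma 6 shows that a solution starting from a compatible pair, such as $(\bar T,\bar u)$, remains compatible. No other target can therefore be reached.

### B. Objective

We consider three properties. The first is local exact controllability in time $t_f$.

**Property 1.** There exist $\delta,M>0$ such that the following holds for all compatible pairs $(T_o,u_o)$, $(T_f,u_f)$ with $d:=d(T_o,u_o)+d(T_f,u_f)\le\delta$. Some admissible input satisfies

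$$
u(0)=u_o,\qquad u(t_f)=u_f,\qquad|u-\bar u|_{H^1(0,t_f)}\le Md,
$$

and steers $T_o$ to $T(\cdot,t_f)=T_f$. $\bullet$

The second is the control counterpart of the objective of [1], in a weak form: it is local, and open-loop inputs are allowed.

**Property 2.** For every $\lambda_o>0$ there exist $\delta,M>0$ such that, whenever $|T_o-\bar T|_{\mathcal H}\le\delta$, some admissible input gives

$$
|T(\cdot,t)-\bar T|_{\mathcal H}+|u(t)-\bar u|\le M|T_o-\bar T|_{\mathcal H}\,e^{-\lambda_ot}\quad\forall t\ge0.\tag{5}
$$

$\bullet$

The third is global finite-time regulation by output feedback.

**Property 3.** For every $\eta>0$ there exist $M,\sigma>0$ and a causal map $y\mapsto u$, producing admissible inputs with $|u(t)-\bar u|\le\eta$, such that the following holds. For every $T_o\in\mathcal H$ and every noise with $\bar n:=\sup_{t\ge0}|n|_{L^2(t,t+\tau)}<\infty$,

$$
|T(\cdot,t)-\bar T|_{\mathcal H}+|u(t)-\bar u|\le M|T_o-\bar T|_{\mathcal H}\,e^{-\sigma t}+M\bar n\quad\forall t\ge0,\tag{6}
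$$

$$
|T(\cdot,t)-\bar T|_{\mathcal H}+|u(t)-\bar u|\le M\bar n\quad\forall t\ge M\big(1+\ln^+|T_o-\bar T|_{\mathcal H}\big).\tag{7}
$$

$\bullet$

Without noise, (7) means that the profile equals $\bar T$ after a finite time.

## III. Main Results

### A. A Spectral Test on the Operating Point

Let $z=(z_1,z_2):=T-\bar T$, $v:=u-\bar u$, $\beta_1:=a\Delta$ and $\beta_2:=-b\Delta$. The linearization of (1)–(2) is

$$
\dot z=\mathcal Az+v_1B_1+v_2B_2,\qquad B_1:=(\beta_1,0),\quad B_2:=(0,\beta_2),
$$

where

$$
\mathcal Az:=\big(-\bar u_1z_1'+c_1(z_2-z_1),\ \bar u_2z_2'+c_2(z_1-z_2)\big)
$$

on $D(\mathcal A):=\{z\in H^1\times H^1:z_1(0)=z_2(1)=0\}$.

For $\lambda\in\mathbb C$, define

$$
\rho:=\frac{\lambda\tau+a+b}2,\qquad\mu:=\frac{\lambda(\tau_1-\tau_2)+b-a}2,\qquad\gamma^2:=\rho^2-ab,
$$

$$
p_\lambda(x):=\cosh(\gamma x)+\rho\,\frac{\sinh(\gamma x)}\gamma.
$$

The function $p_\lambda$ is even in $\gamma$, and equals $1+\rho x$ when $\gamma=0$.

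**Definition 2.** The operating point $\bar u$ is *critical* if some $\lambda\in\mathbb C$ satisfies

$$
p_\lambda(1)=0\qquad\text{and}\qquad\int_0^1e^{\mu x}p_\lambda(x)\,dx=0.\tag{8}
$$

$\bullet$

The next lemma identifies (8) as the failure of the Hautus test for the hot valve. It and Proposition 1 are proved in Appendix C.

**Lemma 1.** A nonzero bounded functional $\psi$ on $\mathcal H$ with $\psi\circ\mathcal A=\lambda\psi$ on $D(\mathcal A)$ exists if and only if $p_\lambda(1)=0$. Up to a factor, it is $\psi(z)=\int_0^1(\tau_1Pz_1+\tau_2Qz_2)\,dx$, where

$$
P(x):=e^{(\mu+a-b)x}p_\lambda(x),\qquad Q(x):=ae^{(\mu+a-b)x}\,\frac{\sinh(\gamma x)}\gamma.\tag{9}
$$

The numbers $\psi(B_1)$ and $\psi(B_2)$ are never both zero. Moreover, $\psi(B_1)=0$ if and only if (8) holds. $\square$

**Proposition 1.** Fix $c_1,c_2,\bar u_2$. Each compact subset of $(0,\infty)$ contains only finitely many $\bar u_1$ for which $\bar u$ is critical. $\square$

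### B. Exact Controllability

Set $\tau^*:=\tau_1+\tau_2$ if $m=1$, and $\tau^*:=\max\{\tau_1,\tau_2\}$ if $m=2$. Our first main result is proved in Appendix E.

**Theorem 1.** Suppose that $m=2$, or that $m=1$ and $\bar u$ is not critical. Then Property 1 holds for every $t_f>\tau^*$, and fails for every $t_f<\tau^*$. $\square$

The mechanism for $m=1$ is as follows. Because the inlet temperature is fixed, the valve acceleration $\dot u_1$ acts as a boundary input for $\partial_x^2T^h$. The combination

$$
r:=\partial_x^3z_2+\frac{c_2}{u_1+\bar u_2}\,\partial_x^2z_1
$$

is transported with the cold stream, up to lower-order terms. Although the model has no reflecting boundary, $\partial_x^2z_1$ is reflected into $r$ at $x=1$ with a nonzero coefficient. The last $\tau_1$ units of time therefore shape the hot profile, and the preceding $\tau_2$ units shape the cold one. A finite-dimensional defect remains, and the spectral test removes it.

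### C. Design of the Regulator and Closed-Loop Analysis

The regulator uses the following facts about constant flow rates. They are classical in nature (see [2], [3]) and are proved in Appendix D.

**Lemma 2.**

1. There is a bounded operator $\mathcal O:L^2(0,\tau)\to\mathcal H$ such that every solution of $\dot z=\mathcal Az$ satisfies $z(\cdot,\tau_1)=\mathcal O\,z_2(0,\cdot)$.
2. The operator $e^{\tau\mathcal A}$ is bounded from $\mathcal H$ into $D(\mathcal A)$. Hence $e^{3\tau\mathcal A}$ is bounded from $\mathcal H$ into $D(\mathcal A^3)$.
3. The norm of $e^{\tau\mathcal A}$ on $\mathcal H$ is at most some $\vartheta\in(0,1)$. $\square$

Assume that Property 1 holds for some $t_f$. For $\zeta\in D(\mathcal A^3)$ the pair $(\bar T+\zeta,\bar u)$ is compatible. If $|(\zeta,0)|_{\mathcal X}\le\delta_\eta$, let $\Gamma(\zeta)$ be an input, given by Property 1, that steers this pair to $(\bar T,\bar u)$. We take $\delta_\eta\le\delta$ so small that these inputs stay within $\eta$ of $\bar u$.

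Let $t_h:=\tau_1+3\tau$ and $t_p:=t_h+t_f$. On each period $[lt_p,(l+1)t_p]$, $l=0,1,\dots$, the regulator proceeds as follows.

1. It holds $u=\bar u$ for a time $t_h$, and computes
$$
\hat z_l:=e^{3\tau\mathcal A}\,\mathcal O\big[y(lt_p+\cdot)-\bar T^c(0)\big].\tag{10}
$$
2. During the remaining time $t_f$, it applies $\Gamma(\hat z_l)$ if $|(\hat z_l,0)|_{\mathcal X}\le\delta_\eta$, and keeps $u=\bar u$ otherwise.

This law is causal and produces admissible inputs. Our second main result is proved in Appendix F.

**Theorem 2.** If $m=2$, this regulator achieves Property 3 at every operating point. If $m=1$, the following statements are equivalent:

1. $\bar u$ is not critical;
2. Property 1 holds for some $t_f$;
3. Property 3 holds;
4. Property 2 holds.

When they hold, this regulator achieves Property 3. When (8) holds, no $\delta,M$ give (5) for any $\lambda_o>|\mathrm{Re}\,\lambda|$. $\square$

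**Remark 1.** The two theorems can be concatenated. Under the assumptions of Theorem 1, every initial profile in $\mathcal H$ can be steered exactly to every compatible pair sufficiently close to $(\bar T,\bar u)$. $\bullet$

## IV. Examples

**Example 1.** Let $\bar u_1=\bar u_2$ and $c_1=c_2$, as in the simulations of [1]. Then $\mu=0$ and $\lambda\tau_2+a=\rho$. If (8) held, identity (23) below would give $\rho^2=ab$, hence $\gamma=0$. Then $p_\lambda(1)=0$ forces $p_\lambda(x)=1-x$, whose integral is not zero. So symmetric exchangers are never critical, and Theorems 1 and 2 apply with one valve.

**Example 2.** Critical points exist. Let $k:=3\pi/2$, and let $s\approx1.29$ solve $se^s=k$. Take $\tau_1=k+s$, $\tau_2=k-s$ and $a=b=k$. For $\lambda=-1$ we get $\rho=0$, $\mu=-s$ and $p_\lambda(x)=\cos kx$. Thus $p_\lambda(1)=0$ and

$$
\int_0^1e^{-sx}\cos kx\,dx=\frac{s-ke^{-s}}{s^2+k^2}=0.
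$$

With the hot valve alone, (5) is impossible for $\lambda_o>1$. With both valves, this steady state is reached in finite time.

## V. Conclusion and Research Perspectives

We have shown that, near a non-critical steady state, one valve has complete authority over both temperature profiles, subject only to the regularity and compatibility that the dynamics impose. A second valve removes the exceptional points and shortens the control time. In both cases one outlet sensor suffices for global finite-time regulation.

Several questions remain. The borderline time $t_f=\tau^*$ is not settled. At critical points we have excluded linear bounds only, so second-order effects or large valve motions might still give exact steering. The input $\Gamma(\zeta)$ comes from a fixed-point theorem, and a convergent algorithm for it would be useful. Unknown coefficients and time-varying inlet temperatures are not covered.

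## Appendix

### A. Useful Results

**Lemma 3** (Kakutani–Fan–Glicksberg [17]). Let $K$ be a nonempty compact convex subset of a Banach space. A set-valued map from $K$ to $K$ with nonempty convex values and closed graph has a fixed point. $\square$

**Lemma 4** (Ax [18]). Let $f_1,\dots,f_N$ be holomorphic on a disc and linearly independent over $\mathbb Q$ modulo constants. Then the field $\mathbb C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ has transcendence degree at least $N+1$ over $\mathbb C$. $\square$

### B. The System with Prescribed Velocities

Let $\{i,j\}=\{1,2\}$. The directions of the streams are $\varepsilon_1=1$, $\varepsilon_2=-1$, and their inlets are $x_1=0$, $x_2=1$. Given positive $w_1,w_2\in H^1(0,t_f)$, set

$$
D_i:=\partial_t+\varepsilon_iw_i(t)\partial_x+c_i\qquad\text{on }\Omega:=(0,1)\times(0,t_f).
$$

The constants below are uniform when $|w|_{H^1}$ and $1/w_i$ are bounded. Define

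$$
E:=\mathcal C([0,t_f];L^2(0,1))\cap\mathcal C([0,1];L^2(0,t_f)),\qquad E^1:=\{\varphi\in E:\varphi'\in E\}.
$$

The *data* of the equation $D_i\varphi=F$ are the source $F\in L^2(\Omega)$, the initial value $\varphi_o\in L^2$ and the inlet value $\chi\in L^2$. Its solution is

$$
\varphi(x,t)=e^{-c_i(t-s_o)}\varphi_*+\int_{s_o}^te^{-c_i(t-s)}F\Big(x-\varepsilon_i\!\int_s^tw_i,\ s\Big)ds.\tag{11}
$$

Here $s_o$ is the time at which the backward characteristic meets $\{t=0\}$ or $\{x=x_i\}$, and $\varphi_*$ is the datum at that point. By the Cauchy–Schwarz inequality, a change of variables and density, $\varphi$ belongs to $E$, with norm bounded by the $L^2$ norms of the data. Any function in $H^1(\Omega)$ that satisfies the equation almost everywhere is given by (11).

The next lemma says that a source carried by the opposite stream gains one derivative.

**Lemma 5.** Let $\zeta$ solve $D_j\zeta=G$ with $L^2$ data. Let $\varphi$ solve $D_i\varphi=F+k\zeta$, where $F,F'\in L^2(\Omega)$, $k\in H^1(0,t_f)$, $\varphi_o,\chi\in H^1$ and $\varphi_o(x_i)=\chi(0)$. Then $\varphi\in E^1$, and $\varphi(x,\cdot)\in H^1(0,t_f)$ uniformly in $x$. For $k$ bounded in $H^1$, these norms are bounded by the stated norms of the data.

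Moreover, with $\alpha:=\varepsilon_jk/(w_1+w_2)$, the function $r:=\varphi'+\alpha\zeta$ solves

$$
D_ir=F'+\big(\dot\alpha+(c_i-c_j)\alpha\big)\zeta+\alpha G,\tag{12}
$$

with initial value $\varphi_o'+\alpha(0)\zeta(\cdot,0)$ and inlet value

$$
r(x_i,\cdot)=\frac{\varepsilon_i}{w_i}\Big((F+k\zeta)(x_i,\cdot)-c_i\chi-\dot\chi\Big)+\alpha\zeta(x_i,\cdot).\tag{13}
$$

$\square$

*Proof.* Suppose first that $k=0$. The condition $\varphi_o(x_i)=\chi(0)$ makes (11) continuous across the characteristic issued from the corner. Differentiating (11) in $x$, for smooth $F$ and then by density, gives (12)–(13).

For general $k$, suppose that the data of $\zeta$ are smooth and compactly supported. The first case applies to $\zeta$, and then to $\varphi$ with source $F+k\zeta$. It gives $D_i\varphi'=F'+k\zeta'$. Also,

$$
D_i\zeta=G-\varepsilon_j(w_1+w_2)\zeta'+(c_i-c_j)\zeta.
$$

The terms in $\zeta'$ therefore cancel in $D_i(\varphi'+\alpha\zeta)$, and (12)–(13) follow.

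The data of $r$ involve only $|\zeta|_E$ and $|G|_{L^2}$. In particular, $|\dot\alpha\zeta|_{L^2(\Omega)}\le|\dot\alpha|_{L^2}|\zeta|_E$. So we may pass to the limit to reach all $L^2$ data of $\zeta$. Finally, the equation gives $\partial_t\varphi\in\mathcal C([0,1];L^2(0,t_f))$. $\blacksquare$

We now separate the two roles of the input by considering the linear system

$$
D_iz_i=c_iz_j+v_i\beta_i,\qquad z_i(x_i,\cdot)=0,\qquad z(\cdot,0)=z_o,\tag{14}
$$

where $v\in H^1((0,t_f);\mathbb R^m)$ is independent of $w$. If $m=1$, then $w_2=\bar u_2$ and $v_2=0$. By (4), system (1)–(2) is exactly (14) with $w=\bar u+v$.

Picard iteration in (11) gives a unique solution of (14) in $E^2$. If $z_o\in D(\mathcal A)$, Lemma 5 with $\zeta=z_j$ shows that $z_1,z_2\in E^1$. For $v=0$, integration by parts then gives

$$
\frac d{dt}|z|_{\mathcal H}^2=-c_2w_1z_1(1,t)^2-c_1w_2z_2(0,t)^2-2c_1c_2|z_1-z_2|_{L^2}^2.\tag{15}
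$$

By density, the integrated form of (15) holds for all $z_o\in\mathcal H$.

If $z$ and $\tilde z$ correspond to $(w,v)$ and $(\tilde w,\tilde v)$, with the same $z_o\in D(\mathcal A)$, subtracting the equations gives

$$
\sup_t|z-\tilde z|_{\mathcal H}\le C\big(|w-\tilde w|_{L^\infty}|\tilde z'|_{L^2(\Omega)}+|v-\tilde v|_{L^\infty}\big).\tag{16}
$$

For a value $\omega$ of the velocities, let $\mathcal Y_\omega$ be the subspace of those $(z,\nu)\in\mathcal X$ that satisfy

$$
z_i(x_i)=0,\qquad\varepsilon_i\omega_iz_i'(x_i)=c_iz_j(x_i)+\nu_i\beta_i(x_i)\qquad(i=1,2),\tag{17}
$$

and, if $m=1$,

$$
\bar u_2^2z_2''(1)=c_2\big[(\omega_1-\bar u_2)z_1'(1)+(c_1-c_2)z_1(1)-\nu_1\beta_1(1)\big].\tag{18}
$$

By (4), $(T,u)$ is compatible if and only if $(T-\bar T,u-\bar u)\in\mathcal Y_u$. For $\omega=\bar u$ and $\nu=0$, condition (17) says that $z$ and $\mathcal Az$ vanish at the inlets. Condition (18) then says that $(\mathcal A^2z)_2(1)=0$. Hence $D(\mathcal A^3)\times\{0\}$ embeds continuously in $\mathcal Y_{\bar u}$.

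**Lemma 6.** Let $(z_o,v(0))\in\mathcal Y_{w(0)}$. Then $t\mapsto(z(\cdot,t),v(t))$ is continuous in $\mathcal X$ and takes its values in $\mathcal Y_{w(t)}$. Its norm is at most $C\big(|(z_o,v(0))|_{\mathcal X}+|v|_{H^1}\big)$. $\square$

*Proof.* We write "reg" for a function of $t$ whose $H^1$ norm obeys this bound.

We know that $z_i\in E^1$. By Lemma 5 with $k=0$, the derivative $z'$ solves the equations in (14) with $\beta'$ in place of $\beta$, and with inlet values

$$
z_i'(x_i,\cdot)=\varepsilon_i\big(c_iz_j(x_i,\cdot)+v_i\beta_i(x_i)\big)/w_i.
$$

These are in $H^1$, and they match $z_o'$ by (17). So Lemma 5 gives $z_i'\in E^1$. In turn, $z''$ solves the equations with $\beta''$.

We compute the inlet values of $z''$ from (13). The function $\partial_tz_j(x_i,\cdot)$ is reg, because (14) expresses it through the traces of $z$ and $z'$. Hence

$$
z_i''(x_i,\cdot)=\frac{\varepsilon_i\dot w_iz_i'(x_i,\cdot)-\beta_i(x_i)\dot v_i}{w_i^2}+\mathrm{reg}.\tag{19}
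$$

This proves the lemma for $m=2$.

Let $m=1$. Insert into (13) the identities

$$
\bar u_2z_2'=-c_2z_1,\qquad\partial_tz_1=-w_1z_1'-c_1z_1+v_1\beta_1\qquad\text{at }x=1.
$$

This shows that the inlet value of $z_2''$ is given by (18) with $\omega=w(t)$ and $\nu=v(t)$. It is thus in $H^1$ and matches $z_o$. Lemma 5 with $\zeta=z_1''$ gives $z_2''\in E^1$, which completes the proof. $\blacksquare$

For $m=1$ we record what this last step gives. With $\alpha:=c_2/(w_1+\bar u_2)$ and $r:=z_2'''+\alpha z_1''$,

$$
D_2r=\dot\alpha z_1''+(c_2-c_1)\alpha z_1''+\alpha(c_1z_2''+v_1\beta_1''),\tag{20}
$$

$$
r(1,\cdot)=\frac{c_2}{\bar u_2^3}\Big[\dot w_1z_1'(1,\cdot)-\beta_1(1)\dot v_1-\frac{w_1^3}{w_1+\bar u_2}\,z_1''(1,\cdot)\Big]+\mathrm{reg}.\tag{21}
$$

To obtain (21) from (13), differentiate (18) in $t$ and use $\partial_tz_1'(1,\cdot)=-w_1z_1''(1,\cdot)+\mathrm{reg}$. The coefficient of $c_2z_1''(1,\cdot)$ is then

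$$
\frac1{w_1+\bar u_2}-\frac1{\bar u_2}-\frac{w_1(w_1-\bar u_2)}{\bar u_2^3}=-\frac{w_1^3}{\bar u_2^3(w_1+\bar u_2)}.
$$

### C. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Write $\psi(z)=\int(\tau_1Pz_1+\tau_2Qz_2)$ with $P,Q\in L^2$. The relation $\psi\circ\mathcal A=\lambda\psi$ is equivalent to

$$
P'=(\lambda\tau_1+a)P-bQ,\qquad Q'=aP-(\lambda\tau_2+b)Q,\qquad P(1)=Q(0)=0.
$$

A nonzero solution has $P(0)\ne0$. The solution of the differential system with $P(0)=1$, $Q(0)=0$ is (9). This proves the first claims.

Let $I_1:=\int P\Delta$ and $I_2:=\int Q\Delta$. They are nonzero multiples of $\psi(B_1)$ and $\psi(B_2)$, and $I_1=\Delta(0)\int e^{\mu x}p_\lambda$. Integrating the two equations against $\Delta$ gives

$$
(\lambda\tau_1+b)I_1-bI_2=-\Delta(0),\qquad(\lambda\tau_2+a)I_2-aI_1=-Q(1)\Delta(1).\tag{22}
$$

The first identity excludes $I_1=I_2=0$. $\blacksquare$

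*Proof of Proposition 1.* Suppose that (8) holds, and let $S:=\sinh(\gamma)/\gamma$. From $\cosh\gamma=-\rho S$ we get $abS^2=1$ and $e^\gamma=(\gamma-\rho)S$. From (22) with $I_1=0$ we get $\lambda\tau_2+a=-abSe^\mu$. Hence

$$
abS^2=1,\qquad ab\,e^{2\gamma}=(\gamma-\rho)^2,\qquad ab\,e^{2\mu}=(\lambda\tau_2+a)^2.\tag{23}
$$

This derivation remains valid for complex $\tau_1$, with $a=c_1\tau_1$ and $\Delta=e^{(b-a)x}$.

Suppose that infinitely many critical values of $\tau_1$ lie in a compact subset of $(0,\infty)$. We first show that the associated $\lambda$ are bounded. If $|\lambda|\to\infty$, choose the root $\gamma=-\rho+O(1/|\rho|)$. The second identity in (23) gives $\mathrm{Re}\,\lambda=-(2/\tau)\ln|\lambda|+O(1)$, so

$$
\mathrm{Re}\,\mu=\frac{\tau_2-\tau_1}\tau\ln|\lambda|+O(1).
$$

The third identity gives $\mathrm{Re}\,\mu=\ln|\lambda|+O(1)$. This is a contradiction, since $(\tau_2-\tau_1)/\tau$ stays away from $1$.

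The two equations (8) are entire in $(\tau_1,\lambda)\in\mathbb C^2$. Their solution set now has an accumulation point of solutions with distinct $\tau_1$. It therefore contains a holomorphic disc on which $\tau_1$ is not constant. After shrinking the disc, $\gamma$ is holomorphic on it. Since $abS^2=1$, it is not constant.

By (23), the functions $\gamma,\mu,e^\gamma,e^\mu$ are algebraic over the field $\mathbb C(\tau_1,\lambda)$ of functions on this disc. Lemma 4 with $N=1$, applied to $\gamma$, shows that $\tau_1$ and $\lambda$ are algebraically independent. Lemma 4 with $N=2$ then gives integers $(n_1,n_2)\ne(0,0)$ such that $n_1\gamma+n_2\mu$ is constant.

As $\mu$ is a nonconstant polynomial in $(\tau_1,\lambda)$, we have $n_1\ne0$. So $\gamma$ equals a polynomial $q$, and

$$
c_1b\,\tau_1=(\rho-q)(\rho+q)\qquad\text{in }\mathbb C[\tau_1,\lambda].
$$

Both factors must have degree zero in $\lambda$. Then so does $\rho$, which is false. $\blacksquare$

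### D. Proof of Lemma 2

1) Let $z_o\in D(\mathcal A)$, and set $W(x):=\int_{x\tau_1}^{\tau-x\tau_2}(z_1^2+z_2^2)\,dt$. The equations read

$$
z_1'=-\tau_1\partial_tz_1+a(z_2-z_1),\qquad z_2'=\tau_2\partial_tz_2+b(z_2-z_1).
$$

They give

$$
W'(x)\le-\tau z_1(x,\tau-x\tau_2)^2-\tau z_2(x,x\tau_1)^2+CW(x).
$$

Hence the $L^2$ norm of $z$ on the triangle $\{x\tau_1\le t\le\tau-x\tau_2\}$ is at most $C|z_2(0,\cdot)|_{L^2(0,\tau)}$. Both characteristics through $(x,\tau_1)$ reach $\{x=0\}$ inside this triangle. Integrating along them gives

$$
|z(\cdot,\tau_1)|_{\mathcal H}\le C|z_2(0,\cdot)|_{L^2(0,\tau)}.\tag{24}
$$

By density, (24) holds for all $z_o\in\mathcal H$. It defines $\mathcal O$ on the closure of the space of outputs. We set $\mathcal O=0$ on the orthogonal complement.

2) Split $z_i$ into two parts. The damped transport of its initial value vanishes for $t\ge\tau_i$. The response to the source $c_iz_j$ lies in $E^1$ by Lemma 5, and vanishes at the inlet. Thus $e^{\tau\mathcal A}$ is bounded into $D(\mathcal A)$, and $\mathcal A^3e^{3\tau\mathcal A}=(\mathcal Ae^{\tau\mathcal A})^3$ is bounded.

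3) By (15) and (24),

$$
|z(\cdot,\tau)|_{\mathcal H}^2\le|z(\cdot,\tau_1)|_{\mathcal H}^2\le C\big(|z_o|_{\mathcal H}^2-|z(\cdot,\tau)|_{\mathcal H}^2\big).\qquad\blacksquare
$$

### E. Proof of Theorem 1

Until Step 5 we assume $t_f>\tau^*$. For $v\in H^1((0,t_f);\mathbb R^m)$ with $v(0)=0$, let $z$ solve (14) with $z_o=0$. Define

$$
L_wv:=(z(\cdot,t_f),v(t_f))\in\mathcal Y_\omega,\qquad\omega:=w(t_f).
$$

The highest derivatives of an element of $\mathcal X$ are collected by

$$
J_\omega(z,\nu):=\begin{cases}(z_1'',\ z_2''),&m=2,\\[2pt]\Big(z_1'',\ z_2'''+\dfrac{c_2}{\omega_1+\bar u_2}z_1''\Big),&m=1.\end{cases}
$$

**Step 1: the leading part of $L_w$.**

**Lemma 7.** For $w$ close to $\bar u$ in $H^1$,

$$
J_\omega L_wv=\mathcal P_w\dot v+f_r+f_s,\qquad|f_r|_{H^1}\le C|v|_{H^1},\qquad|f_s|_{L^2}\le C|\dot w|_{L^2}|v|_{H^1}.\tag{25}
$$

Here $\mathcal P_w:L^2((0,t_f);\mathbb R^m)\to L^2((0,1);\mathbb R^2)$ has a linear right inverse, and both operators are bounded uniformly in $w$. Moreover, $\mathcal P_w\to\mathcal P_{\bar u}$ strongly as $w\to\bar u$. $\square$

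*Proof.* Write $\approx$ for equality up to terms that satisfy one of the two bounds in (25), as functions of $x$ or of $t$. This relation is preserved under multiplication by functions bounded in $H^1$. It is also preserved under changes of variable whose derivative is bounded above and away from zero.

Let $\theta_i(x)$ be the entry time of the characteristic of stream $i$ through $(x,t_f)$. Let $\theta(t)$ be the entry time of the hot characteristic through $(1,t)$. These are such changes of variable. For $w$ near $\bar u$, the times $\theta_i(x)$ are positive. If $m=1$, so is $\theta(t)$ for $t\ge t_f-\tau_2$.

By Lemma 5, the source $c_iz_j''+v_i\beta_i''$ contributes to $z_i''$ a function in $E^1$ with $H^1$ traces. The remainder is the damped transport of the inlet value (19). In (19), the term containing $\dot w_i$ satisfies the bound for $f_s$. Hence

$$
z_i''(x,t_f)\approx\Lambda_i(x)\,\dot v_i(\theta_i(x)),\qquad\Lambda_i(x):=-\frac{\beta_i(x_i)e^{-c_i(t_f-\theta_i(x))}}{w_i(\theta_i(x))^2}.\tag{26}
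$$

For $m=2$ this defines $\mathcal P_w$. It has a right inverse because $\beta_i(x_i)\neq0$.

For $m=1$, the first component of $\mathcal P_w$ is (26) with $i=1$. In the same way,

$$
z_1''(1,t)\approx-\frac{\beta_1(0)e^{-c_1(t-\theta(t))}}{w_1(\theta(t))^2}\,\dot v_1(\theta(t)).
$$

In (20), the source $\dot\alpha z_1''$ contributes a term of type $f_s$. The other two sources contribute terms of type $f_r$, by Lemma 5 and because $z_2''\in E^1$. So (21) gives, with $t=\theta_2(x)=t_f-(1-x)\tau_2$,

$$
r(x,t_f)\approx\Lambda_3(t)\,\dot v_1(\theta(t))+\Lambda_4(t)\,\dot v_1(t),\tag{27}
$$

where

$$
\Lambda_3(t):=\frac{c_2\beta_1(0)\,w_1(t)^3\,e^{-c_2(t_f-t)-c_1(t-\theta(t))}}{\bar u_2^3\,(w_1(t)+\bar u_2)\,w_1(\theta(t))^2},\qquad\Lambda_4(t):=-\frac{c_2\beta_1(1)}{\bar u_2^3}e^{-c_2(t_f-t)}.
$$

This is the second component of $\mathcal P_w$.

To invert $\mathcal P_w$, note that its first component prescribes $\dot v_1$ on $[\theta(t_f),t_f]$. Since $\Lambda_3$ is bounded away from zero, the second component determines $\dot v_1(\theta(t))$ from $\dot v_1(t)$ for $t\in[t_f-\tau_2,t_f]$. We have $t-\theta(t)\ge1/\max w_1$. A bounded number of steps, from right to left, therefore determines $\dot v_1$ on $[\theta(t_f-\tau_2),\theta(t_f)]$. We set $\dot v_1=0$ before that.

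Finally, as $w\to\bar u$, the multipliers converge uniformly and the changes of variable converge in $\mathcal C^1$. This gives the strong convergence. $\blacksquare$

Let $\xi\in\mathcal Y_\omega$ with $|\xi|_{\mathcal X}\le1$. Let $R_w\xi$ be the control, vanishing at $t=0$, whose derivative is the right inverse of $\mathcal P_w$ applied to $J_\omega\xi$. Then $J_\omega(\xi-L_wR_w\xi)=-f_r-f_s$.

An element of $\mathcal X$ is recovered by integration from its image under $J_\omega$, its component $\nu$, and finitely many values at $x=0$. The part coming from $f_r$ and from these numbers is bounded in $H^3\times H^{5-m}\times\mathbb R^m$. Hence there is a compact set $K\subset\mathcal X$, independent of $w$ and $\xi$, such that

$$
\mathrm{dist}_{\mathcal X}(\xi-L_wR_w\xi,\ K)\le C|\dot w|_{L^2}.\tag{28}
$$

**Step 2: constant velocities.**

**Lemma 8.** Under the assumptions of Theorem 1, $L_{\bar u}$ maps onto $\mathcal Y:=\mathcal Y_{\bar u}$. $\square$

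*Proof.* Let $\mathcal R_t$ be the range of $L_{\bar u}$ for the horizon $t$. For $t>\tau^*$, (28) shows that $L_{\bar u}R_{\bar u}$ is the identity plus a compact operator. So $\mathcal R_t$ is closed and of finite codimension.

By Lemma 6, solving (14) with $w=\bar u$ and $v$ constant defines a strongly continuous semigroup $\mathcal S(t)$ on $\mathcal Y$. The spaces $\mathcal R_t$ increase with $t$. Concatenating controls shows that

$$
\mathcal S(s)\mathcal R_t\subset\mathcal R_{t+s}\subset\mathcal S(s)\mathcal R_t+\mathcal R_s.
$$

The codimension is a nonincreasing integer, so $\mathcal R_{t_1}=\mathcal R_{t_2}=:\mathcal R$ for some $\tau^*<t_1<t_2\le t_f$. The first inclusion shows that $\mathcal R$ is invariant under $\mathcal S(s)$ for small $s$, hence for all $s$. The second then gives $\mathcal R_t\subset\mathcal R$ for all $t$.

Suppose $\mathcal R\ne\mathcal Y$. The semigroup induced on the finite-dimensional space $\mathcal Y/\mathcal R$ has a left eigenvector. This is a nonzero bounded functional $\ell$ on $\mathcal Y$ that vanishes on $\mathcal R$ and satisfies $\ell\circ\mathcal S(t)=e^{\lambda t}\ell$. Along every solution in $\mathcal Y$, whatever the control,

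$$
\ell(z(\cdot,t),v(t))=e^{\lambda t}\ell(z_o,v(0)).\tag{29}
$$

By Lemma 2, $\psi(z):=e^{-3\tau\lambda}\ell(e^{3\tau\mathcal A}z,0)$ is a bounded functional on $\mathcal H$. It satisfies $\psi\circ\mathcal A=\lambda\psi$, and $\psi(z)=\ell(z,0)$ whenever $(z,0)\in\mathcal Y$.

Let $i\le m$, and let $e_i$ be the $i$-th basis vector of $\mathbb R^m$. For real $s>|\lambda|$, put $\zeta_s:=(s-\mathcal A)^{-1}B_i$. Then $(z,v)=e^{st}(\zeta_s,e_i)$ is a smooth solution, so it takes its values in $\mathcal Y$. By (29), $\ell(\zeta_s,e_i)=0$. For two distinct such values $s,s'$,

$$
0=\psi(\zeta_s-\zeta_{s'})=\Big(\frac1{s-\lambda}-\frac1{s'-\lambda}\Big)\psi(B_i).
$$

Thus $\psi(B_i)=0$ for all $i\le m$, and Lemma 1 forces $\psi=0$. So $\ell$ vanishes on all $(z,0)\in\mathcal Y$ and on the elements $(\zeta_s,e_i)$. These span $\mathcal Y$, a contradiction. $\blacksquare$

**Step 3: nearby velocities.** We do not have norm continuity of $w\mapsto L_w$, because the characteristics move. The uniform compactness in (28) replaces it.

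**Lemma 9.** Under the assumptions of Theorem 1, there exist $\delta_o,C>0$ such that the following holds for $|w-\bar u|_{H^1}\le\delta_o$. Every $\xi\in\mathcal Y_\omega$ equals $L_wv$ for some $v$ with $|v|_{H^1}\le C|\xi|_{\mathcal X}$. $\square$

*Proof.* We first claim that $L_wv\to L_{\bar u}v$ in $\mathcal X$, for each fixed $v$, as $w\to\bar u$ in $H^1$. Along any such sequence, Lemma 7 shows that $J_\omega L_wv$ is relatively compact in $L^2$. So $L_wv$ is relatively compact in $\mathcal X$, and (16) identifies the limit.

The conditions (17)–(18) are linearly independent, since each contains a boundary value absent from the preceding ones. They depend continuously on $\omega$. Hence the orthogonal projection $\Pi_\omega$ of $\mathcal X$ onto $\mathcal Y_\omega$ is norm continuous in $\omega$.

By Lemma 8, the compact set $\Pi_{\bar u}K$ is covered by finitely many balls of radius $1/4$ with centers $L_{\bar u}v^1,\dots,L_{\bar u}v^N$. Let $\xi\in\mathcal Y_\omega$ with $|\xi|_{\mathcal X}\le1$. The element $\xi-L_wR_w\xi$ is fixed by $\Pi_\omega$. By (28), it lies within $1/8$ of $\Pi_{\bar u}K$ when $\delta_o$ is small. By the claim, we may also assume that $|L_wv^l-L_{\bar u}v^l|_{\mathcal X}\le1/8$ for all $l$. Therefore, for some $l$,

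$$
|\xi-L_w(R_w\xi+v^l)|_{\mathcal X}\le\tfrac12,\qquad|R_w\xi+v^l|_{H^1}\le C.
$$

The residual lies in $\mathcal Y_\omega$. Repeating the construction on it and summing the geometric series proves the lemma. $\blacksquare$

**Step 4: the bilinear system.** Let $(z_o,\nu_o)\in\mathcal Y_{u_o}$ and $(z_f,\nu_f)\in\mathcal Y_{u_f}$ correspond to the two pairs in Property 1. Define

$$
\mathcal B:=\{\tilde v\in H^1((0,t_f);\mathbb R^m):\ \tilde v(0)=\nu_o,\ \tilde v(t_f)=\nu_f,\ |\tilde v|_{H^1}\le Md\}.
$$

For $M$ large, this set contains the affine interpolant of $\nu_o$ and $\nu_f$. It is convex, and compact in $\mathcal C([0,t_f];\mathbb R^m)$.

For $\tilde v\in\mathcal B$, let $\Phi(\tilde v)$ be the set of $v\in\mathcal B$ for which the solution of (14) with $w=\bar u+\tilde v$ satisfies $z(\cdot,t_f)=z_f$. This set is convex, since (14) is linear in $(z,v)$.

Assume $Md\le\delta_o$. By Lemma 6, the constant control $\nu_o$ leads from $(z_o,\nu_o)$ to an element of $\mathcal Y_{u_f}$ of norm at most $Cd$. Lemma 9 corrects its difference from $(z_f,\nu_f)$. The resulting control has the required end values and norm at most $C_od$, where $C_o$ does not depend on $M$. Fix $M\ge C_o$ and $\delta:=\delta_o/M$. Then $\Phi(\tilde v)\ne\emptyset$.

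By (16) and Lemma 6, the graph of $\Phi$ is closed under uniform convergence. Lemma 3 gives $v\in\Phi(v)$. For this control $w=\bar u+v$, so $\bar T+z$ solves (1)–(2). Property 1 follows.

**Step 5: shorter times.** Suppose that Property 1 holds for some $t_f<\tau^*$. We start from $(\bar T,\bar u)$ and aim at targets $(\bar T+z_f,\bar u)$, where $z_f$ has compact support in $(0,1)$ and small norm $d$. Such targets are compatible. The corresponding input satisfies $|v|_{H^1}\le Md$ and $w=\bar u+v$. Below, "bounded" means essentially bounded.

Let $m=2$ and $t_f<\tau_i$. For small $d$, the characteristics of stream $i$ that end in a fixed neighborhood of its outlet start on $\{t=0\}$. There $z_i''(\cdot,t_f)$ consists only of the $E^1$ contribution found in Step 1, and is bounded. A target whose $i$-th component has an unbounded second derivative in this neighborhood is therefore not reached.

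Let $m=1$. Choose $x_o\in(0,1)$ with $\tau_1+(1-x_o)\tau_2>t_f$. Take $z_f=(0,\zeta)$, where $\zeta\in H^3$ is supported in $(0,x_o)$ and $\zeta'''$ is unbounded. Extend the trajectory into the past by the steady state, so that the horizon becomes $2\tau$ and $v=0$ on $[0,2\tau-t_f]$.

We claim that (26) for $i=1$ and (27) now hold up to bounded functions, with slightly modified bounded multipliers. Terms of type $f_r$ are bounded, so only those of type $f_s$ need attention.

- Since $\dot w=\dot v$, the terms containing $\dot w_1$ in (19) and (21) replace $\beta_1(x)$ by $\beta_1(x)-z_1'(x,t)$ at $x=0$ and $x=1$. As $z_1'=O(d)$, the modified $\Lambda_1$ and $\Lambda_3$ stay away from zero.
- The source $\dot\alpha z_1''$ in (20) contributes a bounded function, by the Cauchy–Schwarz inequality. Indeed, along a cold characteristic, $z_1''$ is a bounded function plus a damped, regularly reparametrized copy of its inlet value. So it is uniformly in $L^2$ along these curves.

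Since $z_1''(\cdot,2\tau)=0$, relation (26) shows that $\dot v_1$ is bounded on $[\theta(2\tau),2\tau]$. Since $r(x,2\tau)=\zeta'''(x)=0$ for $x\ge x_o$, the recursion (27) extends this to $[\theta(\theta_2(x_o)),2\tau]$. This interval has length $\tau_1+(1-x_o)\tau_2+O(d)$, which exceeds $t_f$ for small $d$. So $\dot v_1$ is bounded on $[0,2\tau]$. Then (27) shows that $\zeta'''$ is bounded, a contradiction. $\blacksquare$

### F. Proof of Theorem 2

*Property 1 implies that the regulator achieves Property 3.* Let $N_l:=|z(\cdot,lt_p)|_{\mathcal H}$. By Lemma 2 and (10), there is $C_1\ge1$ such that

$$
|z(\cdot,lt_p+t_h)-\hat z_l|_{\mathcal H}\le C_1\bar n,\qquad|(\hat z_l,0)|_{\mathcal X}\le C_1(N_l+\bar n).
$$

Suppose that $\Gamma(\hat z_l)$ is applied. Compare $T$ with the solution that starts from $\bar T+\hat z_l$ under the same input, and ends at $\bar T$. Their difference solves (14) with $w=u$ and $v=0$. By (15), $N_{l+1}\le C_1\bar n$.

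Otherwise, $N_{l+1}\le\vartheta N_l$ and $C_1(N_l+\bar n)>\delta_\eta$. If in addition $N_l\le\delta_1:=\delta_\eta/(2C_1)$, then $\bar n>\delta_1$, and again $N_{l+1}\le C_1\bar n$.

In all cases, therefore,

$$
N_{l+1}\le\max\{\vartheta N_l,\ C_1\bar n\},\qquad N_l\le\delta_1\ \Longrightarrow\ N_{l+1}\le C_1\bar n.
$$

It follows that $N_l\le\max\{\vartheta^lN_0,C_1\bar n\}$. It also follows that $N_l\le C_1\bar n$ for all $l>l_o$, where $l_o$ is the least nonnegative integer with $\vartheta^{l_o}N_0\le\delta_1$. Note that $l_o\le C(1+\ln^+N_0)$.

During period $l$, Property 1 gives $|v(t)|\le C(N_l+\bar n)$, and (14) gives the same bound for $|z(\cdot,t)|_{\mathcal H}$. This proves (6) and (7).

Together with Theorem 1, this settles the case $m=2$. For $m=1$, it gives the implications 1) $\Rightarrow$ 2) $\Rightarrow$ 3).

*3) implies 4).* Take $n=0$ and $|z_o|_{\mathcal H}\le1$. The left-hand side of (5) is at most $M|z_o|_{\mathcal H}$ on $[0,M]$, and vanishes afterwards. So (5) holds with the constant $Me^{\lambda_oM}$.

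*4) implies 1).* Suppose that (8) holds, and let $\psi$ be as in Lemma 1, so that $\psi(B_1)=0$. For $z_o\in D(\mathcal A)$, the deviation satisfies

$$
\dot z=\mathcal Az+v_1B_1-v_1(z_1',0).
$$

Using $z_1(0,t)=P(1)=0$, we obtain

$$
\frac d{dt}\psi(z)=\lambda\psi(z)+\tau_1v_1\int_0^1P'z_1\,dx.
$$

If (5) holds with $\lambda_o>|\mathrm{Re}\,\lambda|$, then $e^{-\lambda t}\psi(z(\cdot,t))\to0$. Consequently,

$$
|\psi(z_o)|\le C\int_0^\infty e^{|\mathrm{Re}\,\lambda|t}\,|v_1(t)|\,|z(\cdot,t)|_{\mathcal H}\,dt\le CM^2|z_o|_{\mathcal H}^2.
$$

This fails for small multiples of any real $z_o\in D(\mathcal A)$ with $\psi(z_o)\ne0$. This proves the implication and the last assertion of the theorem. $\blacksquare$
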